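# The Minimax Regret of Online Prediction under Submodular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of online prediction over the vertices of a base polyhedron within a factor of 2, for every submodular function and every number of trials. It lies between one half of the Rademacher complexity of the polyhedron and that complexity itself. The upper bound is attained by sorting $n$ numbers per trial, in an order that does not depend on the function. For long horizons the factor 2 improves to $\sqrt2$, and for cardinality-based functions we obtain the exact leading constant. For general functions, no estimate based on subexponentially many function values improves either factor.

## 1 Introduction

Many online decision problems ask for a combinatorial object at each trial, such as a $k$-set, a spanning tree or a ranking. These objects are the vertices of the base polyhedron $B(f)\subseteq\mathbb R^n$ of a submodular function $f$. At trial $t=1,\dots,T$, the player chooses a vertex $c_t$, the adversary reveals $\ell_t\in[0,1]^n$, and the player pays $c_t\cdot\ell_t$. The regret is the total payment minus that of the best fixed vertex. Let $V_T(f)$ be the minimax expected regret.

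Suehiro, Hatano, Kijima, Takimoto and Nagano [24] formulated this problem. They solved it by projecting onto $B(f)$ and decomposing the result into vertices, in $O(n^6+n^5EO)$ time per trial, where $EO$ is the cost of evaluating $f$. They left a tight lower bound on the regret as an open problem.

In this paper, we solve that problem for each individual $f$. Let $R_T(f)=\mathbf E\max_{x\in B(f)}x\cdot W_T$, where the coordinates of $W_T$ are independent $\pm1$ random walks of length $T$. Our main result is that, for all $f$ and $T$,

$$\tfrac12R_T(f)\le V_T(f)\le R_T(f).$$

The algorithm behind the upper bound takes $O(n\log n+nEO)$ time per trial and needs neither projection nor decomposition. It chooses a permutation without looking at $f$, and then plays the corresponding greedy vertex. A single ranking rule is therefore within a factor 2 of optimal on every base polyhedron. A variant matches, within the same factor, every achievable regret bound that is a separable convex function of the comparator.

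We then study the constants. Let $w(f)$ be the Gaussian width of $B(f)$. As $T/\ln n\to\infty$, uniformly in $f$,

$$\left(\tfrac12-o(1)\right)w(f)\sqrt T\le V_T(f)\le\left(\tfrac1{\sqrt2}+o(1)\right)w(f)\sqrt T,$$

and sorting again attains the upper bound. The upper constant is exact for two experts. The lower constant is exact for all cardinality-based functions as $n\to\infty$. Finally, 2 and $\sqrt2$ are the exact thresholds for estimating $V_T(f)$ from polynomially many values of $f$, over all horizons and over long horizons respectively.

We now compare these results with earlier work. First, matching bounds were known for particular classes, including experts [8, 10], $k$-sets [19] and the permutahedron [4], and for the worst set of binary vectors [5]. Matroids have upper bounds in terms of rank and size [16]. Under a different normalization of the losses, Hedge is within $O(\sqrt{\log n})$ of optimal on every set of binary vectors [12]. For symmetric convex sets, a regularizer that is optimal up to a constant can be computed in time exponential in $n$ [15]. We know of no earlier efficiently computable formula or efficient algorithm that is tight for every base polyhedron. Projection and submodular minimization have become faster [21, 11], but this does not change the regret.

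Next, our algorithms are forms of Follow the Perturbed Leader [17]. The first is a random playout in the sense of Rakhlin, Shamir and Sridharan [23]. Their framework needs a one-step inequality, which they verified for $\ell_1$ and $\ell_2$ balls. We prove such an inequality for all base polyhedra, with the best constant. The proof borrows the hybrid argument that Buchbinder et al. [7] used for submodular *maximization*.

Finally, the analysis of our second algorithm extends Gaussian smoothing [2, 9] and the heat potential for experts [18]. Our query lower bounds adapt the hard functions of Feige, Mirrokni and Vondrák [13].

## 2 Preliminaries

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $1_S$ for the indicator vector of $S$, $\mathbf 1=1_{[n]}$, and $x(S)=x\cdot1_S$. Throughout, $f:2^{[n]}\to\mathbb R$ satisfies $f(\emptyset)=0$ and $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$, and it is given by a value oracle. Its base polyhedron is

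$$B(f)=\{x\in\mathbb R^n: x(S)\le f(S)\text{ for all }S,\ x([n])=f([n])\}.$$

### 2.1 Examples

The function $\min\{|S|,k\}$ gives the *$k$-sets*, and $k=1$ gives the *experts problem*. The vertices of the *permutahedron* are the permutations of $(1,\dots,n)$. Capping their entries at $n-k$ gives the *truncated permutahedron*. These examples are *cardinality-based*, meaning that $f(S)$ depends only on $|S|$. The rank function of a connected graph with $n$ edges gives its *spanning trees*, and the minimum of that function and $k$ gives its *$k$-forests*.

### 2.2 Extreme points and the support function

The *greedy vector* $c^\pi$ of a permutation $\pi$ is defined by

$$c^\pi_{\pi_j}=f(\{\pi_1,\dots,\pi_j\})-f(\{\pi_1,\dots,\pi_{j-1}\}).$$

We say that $\pi$ *sorts* $z$ if $z_{\pi_1}\ge\dots\ge z_{\pi_n}$. Let $h(z)=\max_{x\in B(f)}x\cdot z$.

A convex function $U:\mathbb R^n\to\mathbb R$ is *L-convex* if $U(y\vee z)+U(y\wedge z)\le U(y)+U(z)$ and, for some constant $r$, $U(z+a\mathbf 1)=U(z)+ar$ for all real $a$. Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The following facts are standard [14, 22].

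- **(F1)** The vertices of $B(f)$ are the greedy vectors, and $h(z)=c^\pi\cdot z$ whenever $\pi$ sorts $z$. Hence $h(1_S)=f(S)$, and $h$ depends linearly on $f$.
- **(F2)** The function $h$ is L-convex, with $r=f([n])$.
- **(F3)** If $f([n])=0$, then $h(z)=\int_{\mathbb R}f(\{i:z_i>u\})\,du$.

### 2.3 Minimax regret

Put $L_t=\ell_1+\dots+\ell_t$. The regret equals $\sum_tc_t\cdot\ell_t+h(-L_T)$. The player may randomize, and $\ell_t$ may depend on everything before trial $t$.

Let $W_t$ be a sum of $t$ independent uniform vectors in $\{-1,1\}^n$, and let $Z$ be a standard Gaussian vector. We use three parameters:

$$R_T=\mathbf Eh(W_T),\qquad w=\mathbf Eh(Z),\qquad D=\max_S\{f(S)+f([n]\setminus S)-f([n])\}.$$

The last is half the $\ell_1$-diameter of $B(f)$. Translating $B(f)$ changes neither these parameters nor the regret. When convenient, we therefore assume that $f$ is *normalized*, meaning $0\in B(f)$. Then $f([n])=0$ and $0\le f\le D$.

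Let $f$ be normalized and let $A$ attain $D$. An adversary who plays $1_A$ or $\mathbf 1-1_A$ according to fair coins gives every player expected loss zero. Up to a multiple of $\mathbf 1$, the vector $-L_T$ is then $\omega_T1_A$, where $\omega_T$ is a $\pm1$ random walk. Thus

$$V_T\ge\tfrac D2\,\mathbf E|\omega_T|,\qquad\text{where }\mathbf E|\omega_T|\sim\sqrt{2T/\pi}.\tag{1}$$

## 3 Algorithm

### 3.1 Main structure

Algorithm 1 simulates the remaining trials by coin flips, rounds the resulting scores, and sorts them.

> **Algorithm 1** Sorting with random playout
>
> For $t=1,\dots,T$:
> 1. Draw a fresh copy of $W_{T-t}$ and a uniform $\theta\in[0,1)$.
> 2. Let $y=\lfloor W_{T-t}-L_{t-1}+\theta\mathbf 1\rfloor$, rounding each coordinate down.
> 3. Let $\pi$ sort $y$, with ties broken by a uniformly random permutation.
> 4. Predict $c_t=c^\pi$.

A trial uses $n$ binomial samples, one sort and $n$ evaluations of $f$. Only step 4 involves $f$.

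**Theorem 1** *For every $f$ and $T$, the expected regret of Algorithm 1 is at most $R_T$, and $V_T\ge R_T/2$. For each $T$, the supremum of $V_T/R_T$ over all $n$ and all non-modular $f$ is 1.*

Theorem 5 and inequality (3) below show that the constant $1/2$ is also best possible.

The quantity $R_T$ has a simple form. Let $F(p)$ be the expected value of $f$ on a set containing each element independently with probability $p$. Let $p_j=\Pr[\mathrm{Bin}(T,\frac12)\ge j]$. Then (F1) gives

$$R_T=2\sum_{j=1}^T\big(F(p_j)-p_jf([n])\big).$$

So the averages of $f$ over the sets of each size determine the minimax regret within a factor 2.

### 3.2 Random tie-breaking

We prove Theorem 1 through two lemmas. The first concerns the mean of the greedy vectors, also known as the Shapley value.

**Lemma 1** *Let $g$ be submodular with $g(\emptyset)=0$. Let $x$ be the mean of its greedy vector under a uniformly random permutation, and let $J$ be a uniformly random subset of $[n]$. Then, for every $A\subseteq[n]$,*

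$$g(A)-x(A)\le2\,\mathbf Eg(J)-g([n]).$$

*Proof.* Start with $X=\empty$ and $Y=[n]$, and visit the elements in uniformly random order. On visiting $i$, put

$$a_i=g(X\cup\{i\})-g(X),\qquad b_i=g(Y\setminus\{i\})-g(Y).$$

Then toss a fair coin, and either add $i$ to $X$ or delete it from $Y$. At the end, $X=Y$ is distributed as $J$. Summing the changes of $g(Y)$ gives

$$\mathbf Eg(J)-g([n])=\tfrac12\sum_i\mathbf Eb_i.$$

List the added elements in order of addition, followed by the deleted elements in reverse order of deletion. By symmetry, this permutation is uniform. Coordinate $i$ of its greedy vector is $a_i$ if $i$ was added, and $-b_i$ otherwise. Hence $x_i=\frac12\mathbf E(a_i-b_i)$.

Now follow the set $O=(A\cup X)\cap Y$. It starts at $A$, ends at the final $X$, and always lies between $X$ and $Y$. A visit to $i\in A$ changes $O$ only if $i$ is deleted, and submodularity bounds the resulting decrease of $g(O)$ by $a_i$. A visit to $i\notin A$ changes $O$ only if $i$ is added, and the decrease is then at most $b_i$. Therefore

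$$g(A)-\mathbf Eg(J)\le\tfrac12\sum_{i\in A}\mathbf Ea_i+\tfrac12\sum_{i\notin A}\mathbf Eb_i=x(A)+\tfrac12\sum_i\mathbf Eb_i.$$

Substituting the value of the last sum proves the lemma. □

**Lemma 2** *Let $U$ be L-convex and $z\in\mathbb R^n$. Let $x$ be the vector of Lemma 1 for the submodular function $g(A)=U(z+1_A)-U(z)$. Then, for all $\ell\in[0,1]^n$,*

$$x\cdot\ell+U(z-\ell)\le\mathbf EU(z+W_1).$$

*Proof.* The left side is convex in $\ell$, so we may assume $\ell=\mathbf 1-1_A$. Since $x([n])=g([n])=r$, it then equals $U(z)+g(A)-x(A)$. By Lemma 1 and the convexity of $U$, this is at most

$$2\,\mathbf EU(z+1_J)-U(z)-r\le\mathbf EU(z+2\cdot1_J)-r=\mathbf EU(z+W_1).\qquad\square$$

*Proof of Theorem 1.* Fix an integer vector $y$, and let $\pi$ sort $y$ with ties broken by a permutation $\tau$. For every prefix $X$ of $\tau$, the permutation $\pi$ also sorts $y+1_X$. By (F1), $h(y+1_X)-h(y)=c^\pi(X)$. Thus $c^\pi$ is the greedy vector of $\tau$ for the function $A\mapsto h(y+1_A)-h(y)$. For uniform $\tau$, Lemma 2 gives

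$$\mathbf Ec^\pi\cdot\ell+h(y-\ell)\le\mathbf Eh(y+W_1).\tag{2}$$

Now let $y=\lfloor z+\theta\mathbf 1\rfloor$ for a fixed $z$. We have $\mathbf E_\theta y=z$, so $\mathbf E_\theta h(y-\ell)\ge h(z-\ell)$. For an integer vector $v$, any permutation that sorts $z+v$ also sorts $y+v$ for every $\theta$. Hence $\mathbf E_\theta h(y+v)=h(z+v)$ by (F1).

Take $z=W_{T-t}-L_{t-1}$ and average (2) over $\theta$ and $W_{T-t}$. Write $x_t$ for the mean of $c_t$ given the past, and put $\Psi_t(L)=\mathbf Eh(W_{T-t}-L)$. We obtain

$$x_t\cdot\ell_t+\Psi_t(L_t)\le\Psi_{t-1}(L_{t-1}).$$

Summing gives $\sum_tx_t\cdot\ell_t+h(-L_T)\le R_T$ for every loss sequence. This proves the upper bound.

For the lower bound, let all losses be independent fair bits. Every player has expected loss $\frac T2f([n])$, and $-L_T$ is distributed as $\frac12W_T-\frac T2\mathbf 1$. The expected regret is exactly $R_T/2$.

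For the last claim, index $m^T$ experts by the strings in $[m]^T$. At trial $t$, draw a uniform symbol. Give loss 0 to the experts whose $t$-th symbol matches it, and loss 1 to the others. One expert has total loss 0, so $V_T\ge(1-1/m)T$. Since $R_T\le T$, the claim follows as $m\to\infty$. □

If $T$ is unknown, we can restart Algorithm 1 on blocks of lengths $1,3,9,\dots$. The sum of three signs is a uniform sign times an independent magnitude of mean $3/2$, so Jensen's inequality gives $R_{3t}\ge\frac32R_t$. Trial $t$ lies in a block of length at most $2t$. The expected regret at trial $t$ is therefore at most $3R_{2t}\le6R_t$.

### 3.3 Regret depending on the comparator

A player with prior beliefs may want a smaller regret against some points than against others. Let $P(x)=\sum_iP_i(x_i)$, where $P_i$ is continuous and convex on a compact interval $I_i$ and $B(f)\subseteq\prod_iI_i$. Linear functions, squared distances and relative entropies have this form. A player *achieves* $P$ if, for every fixed loss sequence and every $x\in B(f)$,

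$$\mathbf E\sum_tc_t\cdot\ell_t\le x\cdot L_T+P(x).$$

Put $U(z)=\max_{x\in B(f)}\{x\cdot z-2P(x)\}$. Consider the player who, at trial $t$, draws $z=W_{T-t}-L_{t-1}$ and computes the greedy vector of a uniform permutation for $g(A)=U(z+1_A)-U(z)$. This vector lies in $B(f)$, because $g\le f$ and $g([n])=f([n])$. The player then predicts a random vertex with this mean, using the decomposition of [24].

**Theorem 2** *If some player achieves $P$, then the player above achieves $2P$.*

*Proof.* Clearly $U$ is convex and $U(z+a\mathbf 1)=U(z)+af([n])$. Let $\psi_i(u)=\max_{a\in I_i}\{au-2P_i(a)\}$. The value of $\inf_y\{h(y)-x\cdot y\}$ is 0 on $B(f)$ and $-\infty$ elsewhere. The minimax theorem therefore gives

$$U(z)=\inf_y\Big\{h(y)+\sum_i\psi_i(z_i-y_i)\Big\}.$$

Each $\psi_i$ is convex, so the expression in braces is submodular in $(z,y)$. Taking the infimum over $y$ preserves submodularity. Hence $U$ is L-convex.

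Summing Lemma 2 over the trials gives $\mathbf E\sum_tc_t\cdot\ell_t+U(-L_T)\le\mathbf EU(W_T)$. Now average the guarantee of a player achieving $P$ over independent fair bits. This yields $\mathbf E\max_x\{\frac12x\cdot W_T-P(x)\}\le0$, which says that $\mathbf EU(W_T)\le0$. □

## 4 Algorithm for long horizons

The example with $V_T\approx R_T$ has $T<\ln n$. For longer horizons, Gaussian scores give a better constant. Let $\lambda=\ln(en)$.

> **Algorithm 2** Sorting with Gaussian scores
>
> 1. Set $\sigma_T=\sqrt\lambda$, and $\sigma_{t-1}=\sigma_t+1/(4\sigma_t)$ for $t=T,\dots,1$.
> 2. At trial $t$, draw a fresh $Z$ and predict $c^\pi$, where $\pi$ sorts $\sigma_tZ-L_{t-1}$.

**Theorem 3** *For every $f$ and $T$, the expected regret of Algorithm 2 is at most*

$$w\Big(\sqrt{T/2}+3\sqrt\lambda\,\big(1+\ln(1+T/\lambda)\big)\Big).$$

*Moreover,*

$$|R_T-w\sqrt T|\le12\,w\sqrt\lambda.\tag{3}$$

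Together with Theorem 1, this proves the second display of the introduction. For two experts, $w=1/\sqrt\pi$ and $D=1$, so (1) shows that the constant $1/\sqrt2$ is best possible.

The proof uses two lemmas.

**Lemma 3** *Let $\psi$ be odd almost everywhere, with $|\psi(u)|\le1+u^2$. If $Y_i=\psi(Z_i)$, then $\mathbf Eh(Y)\le6w\sqrt\lambda$.*

*Proof.* The function $N(a)=\mathbf Eh(a_1W_{1,1},\dots,a_nW_{1,n})$ is a seminorm that is invariant under changes of sign. It is therefore nondecreasing in each $|a_i|$. By symmetry, $\mathbf Eh(Y)=\mathbf EN(Y)$ and $w=\mathbf EN(Z)$. Jensen's inequality gives $w\ge\sqrt{2/\pi}\,N(\mathbf 1)$.

Let $\xi$ be the sum of $Z_j^2$ over those $j$ with $|Z_j|>2\sqrt\lambda$. Then

$$\mathbf E\xi\le ne^{-\lambda}\,\mathbf E\big[Z_1^2e^{Z_1^2/4}\big]=2^{3/2}/e<2.$$

Since $|Y_i|\le1+\xi+2\sqrt\lambda|Z_i|$, we get $\mathbf EN(Y)\le3N(\mathbf 1)+2w\sqrt\lambda\le6w\sqrt\lambda$. □

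For $\sigma>0$, let $\Phi_\sigma(z)=\mathbf Eh(z+\sigma Z)$. This function is smooth and L-convex, and its derivatives of each positive order are bounded. Its gradient is the mean greedy vector for the scores $z+\sigma Z$, so it lies in $B(f)$. Let $H_\sigma$ be its Hessian and $Q_\sigma=\operatorname{tr}H_\sigma$.

**Lemma 4** *For all $z$ and all $\ell\in[0,1]^n$,*

$$\ell^\top H_\sigma(z)\ell\le\tfrac12Q_\sigma(z)\qquad\text{and}\qquad|\ell\cdot\nabla Q_\sigma(z)|\le12w\sqrt\lambda/\sigma^2.$$

*Proof.* The Hessian $H$ of a smooth L-convex function has nonpositive off-diagonal entries and zero row sums. Therefore

$$u^\top Hv=\sum_{i<j}|H_{ij}|(u_i-u_j)(v_i-v_j),\qquad H_{ii}=\sum_{j\ne i}|H_{ij}|.$$

The first claim follows because $|\ell_i-\ell_j|\le1$.

For the second, put $\rho=\sigma/\sqrt2$ and $K=H_\rho(z+\rho Z)$. Since $\Phi_\sigma(z)=\mathbf E\Phi_\rho(z+\rho Z)$, Gaussian integration by parts gives

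$$\ell\cdot\nabla Q_\sigma(z)=\rho^{-1}\,\mathbf E[Z^\top K\ell].$$

The identities above give $|Z^\top K\ell|\le\sum_iK_{ii}|Z_i|$. Put $Y_i=\operatorname{sgn}(Z_i)(Z_i^2-1)$ and integrate by parts again:

$$\mathbf E\sum_iK_{ii}|Z_i|=\rho^{-1}\,\mathbf E[\nabla\Phi_\rho(z+\rho Z)\cdot Y]\le\rho^{-1}\,\mathbf Eh(Y).$$

Lemma 3 completes the proof. □

*Proof of Theorem 3.* Taylor's formula and Lemma 4 give

$$\begin{aligned}\nabla\Phi_\sigma(z)\cdot\ell+\Phi_\sigma(z-\ell)-\Phi_\sigma(z)&=\int_0^1(1-s)\,\ell^\top H_\sigma(z-s\ell)\ell\,ds\\&\le\tfrac14Q_\sigma(z)+w\sqrt\lambda/\sigma^2.\end{aligned}$$

The function $\sigma\mapsto\Phi_\sigma(z)$ is convex, with derivative $\sigma Q_\sigma(z)$. Hence $\Phi_{\sigma_t}+\frac14Q_{\sigma_t}\le\Phi_{\sigma_{t-1}}$. The conditional mean of $c_t$ is $x_t=\nabla\Phi_{\sigma_t}(-L_{t-1})$, so

$$x_t\cdot\ell_t+\Phi_{\sigma_t}(-L_t)\le\Phi_{\sigma_{t-1}}(-L_{t-1})+w\sqrt\lambda/\sigma_t^2.$$

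Sum over $t$ and use $h\le\Phi_{\sigma_T}$. The expected regret is at most $w(\sigma_0+\sqrt\lambda\Lambda)$, where $\Lambda=\sum_{t=1}^T\sigma_t^{-2}$. Squaring the recursion shows that $\sigma_t^2\ge\lambda+(T-t)/2$ and $\sigma_0^2=\lambda+T/2+\Lambda/16$. Thus $\Lambda\le1+2\ln(1+T/\lambda)$, and the regret bound follows.

For (3) we use Tusnády's lemma [6]. It states that the quantile coupling of a $\pm1$ random walk $\omega_T$ with a standard normal $Z_1$ satisfies $|\omega_T-\sqrt TZ_1|\le2+Z_1^2/4$. Couple each coordinate in this way and put $Y=(W_T-\sqrt TZ)/2$. Lemma 3 applies to both $Y$ and $-Y$, and the subadditivity of $h$ gives (3). □

## 5 The leading constant

We now identify two classes of functions for which the lower constant $1/2$ is exact. We then show that the constant cannot be found efficiently in general.

The upper bounds in this section use duality rather than an explicit algorithm. By [1], $V_T$ is at most the supremum, over all random loss sequences, of

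$$\mathbf E\Big[h(-L_T)-\sum_th(-\mu_t)\Big],\qquad\text{where }\mu_t=\mathbf E[\ell_t\mid\ell_1,\dots,\ell_{t-1}].$$

The subadditivity of $h$ then gives

$$V_T\le\frac{\sqrt T}2\sup\mathbf Eh(X),\qquad X=\frac2{\sqrt T}\sum_t(\mu_t-\ell_t).\tag{4}$$

Each $X_i$ is a sum of martingale differences, each conditionally confined to an interval of length $2/\sqrt T$. By the Azuma–Hoeffding inequality, $\Pr[\pm X_i>u]\le e^{-u^2/2}$ for $u\ge0$.

Let $\varphi$ be the standard normal density, and let $G(u)=\Pr[Z_1>u]$.

### 5.1 Polyhedra of large width

**Theorem 4** *There is an absolute constant $C$ such that $\mathbf Eh(X)\le w+CD$ for every $X$ in (4). Hence $V_T\le\frac12(w+CD)\sqrt T$ for all $f$ and $T$.*

Consequently, $V_T\sim\frac12w\sqrt T$ whenever $w/D$ and $T/\ln n$ tend to infinity. The proof is a variant of the correlation gap argument [3].

*Proof.* Let $f$ be normalized. Let $J$ contain each element independently with probability $p\in(0,1)$, so that $F(p)=\mathbf Ef(J)$. Put

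$$m_i=\mathbf E\big(f(J\cup\{i\})-f(J\setminus\{i\})\big)_+.$$

For a fixed set $S$, Jensen's inequality and submodularity give

$$(1-p)f(S)=h(\mathbf E1_{S\cup J})\le\mathbf Ef(S\cup J)\le F(p)+\sum_{i\in S}m_i.$$

Let $J^+=\{i\in J:f(J)>f(J\setminus\{i\})\}$. Submodularity also gives

$$p\sum_im_i=\mathbf E\sum_{i\in J^+}\big(f(J)-f(J\setminus\{i\})\big)\le\mathbf Ef(J^+)\le D.$$

So every random set $S$ with $\Pr[i\in S]\le q$ for all $i$ satisfies

$$\mathbf Ef(S)\le F(p)+D(p+q/p).$$

For $u\ge0$, apply this to $S=\{i:X_i>u\}$, with $q=e^{-u^2/2}$ and $p=G(u-1)$. For $u\ge1$ we have $p\ge\frac12\varphi(u-\frac12)$, so $q/p=O(e^{-u/2})$. Integrating, and using $F\le D$, we obtain

$$\int_0^\infty\mathbf Ef(\{i:X_i>u\})\,du\le\int_0^\infty F(G(u))\,du+O(D).$$

The same argument for $-X$ and the function $S\mapsto f([n]\setminus S)$ gives the corresponding bound over $u<0$. Add the two bounds. By (F3), the left sides sum to $\mathbf Eh(X)$, and $\int_{\mathbb R}F(G(u))\,du=w$. □

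### 5.2 Cardinality-based submodular functions

**Theorem 5** *As $n\to\infty$ and $T/\ln n\to\infty$, we have $V_T=(\frac12+o(1))\,w\sqrt T$, uniformly over all cardinality-based submodular functions.*

*Proof.* Theorems 1 and 3 give the lower bound.

Up to a modular term, $f$ is a nonnegative combination of the functions $\min\{|S|,k\}$ with $1\le k<n$. Let $h_k$ and $w_k$ be their support functions and widths, so that $h_k$ is the sum of the $k$ largest coordinates. By (4) and linearity, it suffices to show that $\mathbf Eh_k(X)\le(1+o(1))w_k$ uniformly in $k$ and $X$. Since $h_{n-k}(X)=\sum_iX_i+h_k(-X)$, we may assume $k\le n/2$. In that case $D=k$.

Dividing the coordinates into $k$ groups shows that $w_k\ge(1-o(1))k\sqrt{2\ln(n/k)}$ as $n/k\to\infty$. Given $\varepsilon>0$, Theorem 4 therefore supplies $\delta>0$ such that $\mathbf Eh_k(X)\le(1+\varepsilon)w_k$ whenever $k\le\delta n$.

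Now suppose $\delta n<k\le n/2$, and choose $u$ with $G(u)=k/n$. For every $z$,

$$h_k(z)\le ku+\sum_i(z_i-u)_+.\tag{5}$$

At $z=Z$, the right side has mean $n\varphi(u)$. It exceeds the left side by at most $|\#\{i:Z_i>u\}-k|\cdot\max_i|Z_i-u|$. By Cauchy–Schwarz, this has mean $O_\delta(\sqrt{n\ln n})$. Thus $w_k=(1-o(1))n\varphi(u)$.

It remains to compare $X_i$ with $Z_1$. Put $a=T^{-1/6}$ and

$$\chi_t(x)=\mathbf E\big(x-u+\sqrt{a^2+1-t/T}\,Z_1\big)_+.$$

Then $\chi_t''\ge0$ and $|\chi_t'''|\le a^{-2}$. The $t$-th increment $\Delta$ of $X_i$ has conditional mean zero, conditional variance at most $1/T$, and size at most $2/\sqrt T$. Conditionally on the past, Taylor's formula gives

$$\mathbf E\chi_t(x+\Delta)\le\mathbf E\chi_t(x+Z_1/\sqrt T)+O(a^{-2}T^{-3/2})=\chi_{t-1}(x)+O(a^{-2}T^{-3/2}).$$

Summing yields $\mathbf E(X_i-u)_+\le\mathbf E(Z_1-u)_++O(T^{-1/6})$. By (5), $\mathbf Eh_k(X)\le n(\varphi(u)+o(1))$. This suffices, because $\varphi(u)$ is bounded below in terms of $\delta$. □

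Table 1 evaluates the examples, with $I(p)=\varphi(G^{-1}(p))$. Its first row is the classical result of [8].

| Problem | Asymptotic value of $V_T/\sqrt T$ |
|---|---|
| Experts | $\sqrt{(\ln n)/2}$ |
| $k$-sets, $1\le k<n$ | $\frac n2I(k/n)$ |
| Spanning trees of the complete graph $K_v$ | $v\sqrt{(\ln v)/2}$ |
| Permutahedron | $n^2/(4\sqrt\pi)$ |
| Truncated permutahedron, $k\le n-2$ | $\frac n2\sum_{j=1}^{n-k-1}I(j/n)$ |
| $k$-forests of $K_v$, $1\le k<v$ | $k\sqrt{\ln(n/k)/2}$ |

**Table 1.** Minimax regret as $n\to\infty$ and $T/\ln n\to\infty$. For $K_v$, we have $n=\binom v2$.

For the cardinality-based rows, the proof above and $I(p)\sim p\sqrt{2\ln(1/p)}$ as $p\to0$ give $w_k\sim nI(k/n)$ uniformly in $k$. The truncated permutahedron has support function $\sum_{j=k+1}^nh_j$, and $k=0$ gives the permutahedron.

For the two graph rows, $D\le k$ and $w\le w_k$. To bound $w$ from below, divide the vertices $2,\dots,v$ into $k$ consecutive blocks of size at least $b=\lfloor(v-1)/k\rfloor$. For each block, take the heaviest edge whose larger endpoint lies in that block. These edges form a forest, since their larger endpoints are distinct. Block $j$ offers at least $jb^2/2$ edges, so $w\ge(1-o(1))k\sqrt{2\ln(n/k)}$. Theorem 4 now applies.

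### 5.3 General submodular functions

An algorithm *estimates $V_T$ within $\alpha$* if, for every $f$, its output lies in $[V_T(f),\alpha V_T(f)]$ with probability at least $2/3$.

**Theorem 6** *For every sufficiently small $\varepsilon>0$, there are $n_0$ and $\delta>0$ such that the following hold for all even $n\ge n_0$.*

1. *With $O(n/\varepsilon^2)$ queries, one can estimate $V_T$ within $2+\varepsilon$ for every $T$, and within $\sqrt2+\varepsilon$ for $T\ge n_0\ln n$.*
2. *Estimating $V_1$ within $2-\varepsilon$ requires $e^{\delta n}$ queries. So does estimating $V_T$ within $\sqrt2-\varepsilon$, for any $T\ge n_0\ln n$.*
3. *A player whose expected regret at $T=1$ is at most $(1+1/\sqrt2-\varepsilon)V_1(f)$ for every $f$ requires $e^{\delta n}$ queries.*

Thus an efficient player cannot lower the factor 2 of Theorem 1 below $1.707$.

*Proof.* (1) The function $N(z)=(h(z)+h(-z))/2$ is a seminorm, and $\mathbf EN(W_T)=R_T$. The Khinchin–Kahane inequality [20] gives $\mathbf EN(W_T)^2\le2R_T^2$. Hence $O(\varepsilon^{-2})$ samples, costing $2n$ queries each, estimate $R_T$ to relative error $\varepsilon/10$. Now apply Theorems 1 and 3.

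(2) Fix a small $\gamma>0$. For a set $A$ of size $n/2$, let $d_A(S)=|S\cap A|-|S\setminus A|$, and define

$$f_0(S)=|S|(n-|S|),\qquad f_A(S)=f_0(S)+\psi(d_A(S)),\qquad\psi(d)=(|d|-\gamma n)_+^2.$$

The mixed second difference of $f_0$ in any two elements is $-2$, and the second differences of $\psi$ have absolute value at most 2. So $f_A$ is submodular. Also, $f_A([n])=0$ and

$$f_A(A)=f_A([n]\setminus A)\ge(\tfrac12-\gamma)n^2.$$

By (1), $V_T(f_A)\ge(\frac12-\gamma)n^2\,\mathbf E|\omega_T|$.

The support function of $B(f_0)$ is $\sum_{i<j}|z_i-z_j|$, so $w(f_0)=n(n-1)/\sqrt\pi$. Theorem 5 gives $V_T(f_0)\sim n^2\sqrt T/(2\sqrt\pi)$. At $T=1$, playing a uniform vertex, which has mean zero, shows that $V_1(f_0)\le n^2/4$. For small $\gamma$ and large $n_0$, the ratio $V_T(f_A)/V_T(f_0)$ therefore exceeds the stated factor in both cases. No output is then valid for both functions.

Choose $A$ uniformly. For a fixed $S$, Hoeffding's inequality for sampling without replacement gives

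$$\Pr[f_A(S)\ne f_0(S)]\le2e^{-\gamma^2n/2}.$$

The queries of a run on $f_0$ are independent of $A$. So an algorithm with $q$ queries runs identically on $f_0$ and $f_A$, except with probability at most $2qe^{-\gamma^2n/2}$. For an estimator, this probability must be at least $1/3$.

(3) Replace $\psi(d)$ by $\operatorname{sgn}(d)\psi(d)$. The new $f_A$ is still submodular, still satisfies $f_A(A)\ge(\frac12-\gamma)n^2$, and is just as hard to distinguish from $f_0$.

We first bound $V_1(f_A)$. Write $u=2d_A(S)/n\in[-1,1]$ and $\kappa=2\sqrt2-2$. Let $x$ be the vector with $x(S)=\kappa un^2/4$. In units of $n^2/4$,

$$|u|(2-|u|)\le f_0(S)\le1,\qquad f_A(S)-f_0(S)=\operatorname{sgn}(u)(|u|-2\gamma)_+^2.$$

For $u\ge0$ these give $f_A(S)\ge u\ge\kappa u$, and for $u<0$ they give $f_A(S)\ge0\ge\kappa u$. Hence $x\in B(f_A)$. A player with mean $x$ has expected regret at most $\max_S\{f_A(S)-x(S)\}$. In the same units, this is at most

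$$1+\max\{1-\kappa,\ \kappa^2/4+2\gamma\kappa\}\le4-2\sqrt2+2\gamma.$$

Now consider a player with at most $e^{\delta n}$ queries. If it outputs a permutation, count the $n$ values that define its vertex as further queries. Let $c$ be its prediction on $f_0$. Then $c$ is independent of $A$, so $\mathbf Ec(A)=0$, and $|c(A)|\le n^2/4$.

For small $\delta$ and large $n$, the player predicts the same $c$ on $f_A$ with probability at least $1-\gamma$. Against the loss $\mathbf 1-1_A$, its regret is then $f_A(A)-c(A)$. Otherwise its regret is nonnegative. Since $f_A(A)-c(A)\le n^2$, the expected regret is at least $(\frac12-2\gamma)n^2$ for some $A$. The ratio of the two bounds tends to $2/(4-2\sqrt2)=1+1/\sqrt2$ as $\gamma\to0$. □

## 6 Conclusion

On every base polyhedron, independent fair coins are within a factor 2 of the best adversary, and one fixed sorting rule is within a factor 2 of the best player. For long horizons, the factor becomes $\sqrt2$. This gives the tight lower bound asked for in [24], as a function of $f$ and $T$. We have not treated bounds in terms of the loss of the best vertex.

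The thresholds in Theorem 6 are exact for estimating the value of the game, but we have not found the exact thresholds for playing it. Over all horizons, the best factor for an efficient player lies between $1+1/\sqrt2$ and 2. For long horizons, it is open whether an efficient player can beat $\sqrt2$.
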